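# A FIXED WEIGHT REMOVES SATURATION FROM SMOOTHING SPLINES IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Oehlert's relaxed boundary spline uses a weighted penalty of order $m$ to attain the optimal rate for curves with $2m$ derivatives, but it gains nothing from further derivatives. We show that this ceiling can be removed in dimension $d\ge2$. For every bounded Lipschitz domain and every $m>d/2$ there is a single scalar weight whose spline has integrated mean squared error $O(n^{-2s/(2s+d)})$ on Sobolev balls of every order $s>d/2$, for all regular designs and without boundary conditions. Only the smoothing parameter varies. For normal errors it may be chosen by generalized cross-validation over a prescribed range. The weight, which is not explicit, equals one outside a set of arbitrarily small measure and lies in $L^p$ for all $p<1$. Among weights bounded away from zero, no such weight exists if $d=1$ or if $p=1$ is required.

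*Key words and phrases.* Thin plate splines, saturation, boundary effects, weighted penalties, Mosco convergence.

## 1. Introduction and summary.

Suppose that $y_i=\mu(x_i)+\varepsilon_i$, $i=1,\dots,n$, with centered, uncorrelated errors of variance $\sigma^2>0$. The $x_i$ are distinct points of a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$. Write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and let $\|g\|_n^2=n^{-1}\sum g(x_i)^2$. We use the criteria
$$\mathrm{IMSE}(\hat\mu)=E\|\hat\mu-\mu\|^2,\qquad \mathrm{MSE}(\hat\mu)=E\|\hat\mu-\mu\|_n^2 .$$

Fix an integer $m>d/2$. Let $\mathcal P$ be the space of polynomials of degree less than $m$, and let $N=\dim\mathcal P$. We always assume that no nonzero member of $\mathcal P$ vanishes on the design. A *weight* is a measurable function $w$ on $\Omega$ which is finite almost everywhere and has a positive lower bound on each compact subset. Put
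$$J_w(g)=\int_\Omega w\,|D^mg|^2,\qquad |D^mg|^2=\sum_{i_1,\dots,i_m}(\partial_{i_1}\cdots\partial_{i_m}g)^2 .$$
The weighted smoothing spline $g_\lambda$ is the unique minimizer of
$$\|y-g\|_n^2+\lambda J_w(g)$$
over $g\in H^m_{\rm loc}(\Omega)$. We denote its mean by $\bar g_\lambda$ and its hat matrix by $S_\lambda$. For $\lambda=\infty$ it is the least squares fit from $\mathcal P$.

With $w=1$ the spline attains the optimal rate of Stone (1982) for functions with $m$ derivatives; see Cox (1984). It attains the optimal rate for $2m$ derivatives only under boundary conditions on $\mu$ [Rice and Rosenblatt (1983), Utreras (1988)]. Oehlert (1992) discovered that a fixed weight can improve the rate. For equally spaced data in $(0,1)$ and $m\ge4$, his weight $t^m(1-t)^m$ gives an IMSE of order $n^{-4m/(4m+1)}$ for every $\mu\in H^{2m}$. He also noted, in his Remark 6, that additional derivatives do not help.

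This ceiling is called saturation. It is familiar for Tikhonov regularization [Groetsch (1984)] and for kernel ridge regression [Li, Zhang and Lin (2023)]. Weighted penalties were later developed for spatial adaptation, for example by Pintore, Speckman and Holmes (2006). Wang, Du and Shen (2013) found the same exponent $4m/(4m+1)$ at interior points for smooth positive weights.

How much smoothness can a spline of order $m$ exploit if its weight is chosen once and for all? One expects the answer $2m$, corresponding to the rate $n^{-4m/(4m+d)}$. We prove that for $d\ge2$ there is no limit.

Call a sequence of designs *regular* if there are constants $c,C>0$ and radii $h_n\le C(\log n/n)^{1/d}$ such that, for large $n$, every ball of radius $h_n$ centered in $\Omega$ contains between $cnh_n^d$ and $Cnh_n^d$ design points. Grids and quasi-uniform designs are regular. So is almost every sequence drawn independently from a density bounded above and away from zero. Let
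$$\mathrm{GCV}(\lambda)=\|y-g_\lambda\|_n^2\big/(1-n^{-1}\operatorname{tr}S_\lambda)^2$$
be the criterion of Craven and Wahba (1979).

**THEOREM 1.** *Let $d\ge2$, $m>d/2$ and $\eta>0$. There are a weight $w$ and numbers $\lambda_n^*>0$, depending only on $\Omega$, $m$ and $\eta$, with the following properties.*

(a) *$w\ge1$, $w=1$ outside a set of measure less than $\eta$, and $\int_\Omega w^p<\infty$ for all $0<p<1$.*

(b) *For every $s>d/2$ there is a nonrandom choice $\lambda=\lambda(n,s)$ such that, for every regular sequence of designs and every $B>0$,*
$$\sup_{\|\mu\|_{H^s(\Omega)}\le B}\mathrm{IMSE}(g_\lambda)=O\big(n^{-2s/(2s+d)}\big).$$

(c) *If the errors are independent and normal, the same bound holds for every $s>d/2$ when $\lambda$ minimizes* GCV *over $[\lambda_n^*,\infty]$.*

The restrictions $d\ge2$ and $p<1$ are both necessary.

**THEOREM 2.** *Let $d\ge1$ and $m>d/2$, and let $w$ be a weight. Suppose that $d=1$, or that $w$ is integrable over some ball in $\Omega$. Then for every regular sequence of designs and every $\mu\in H^m(\Omega)\setminus\mathcal P$,*
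$$\liminf_{n\to\infty}\ n^{4m/(4m+d)}\inf_\lambda \mathrm{MSE}(g_\lambda)>0 .$$
*If $\inf w>0$, the same holds for the* IMSE.

For example, take the bending energy of a thin plate, $d=m=2$. No integrable weight $w\ge1$ gives a rate better than $n^{-4/5}$ for any nonaffine $\mu\in H^2$. Yet stiffening the plate on one fixed small set gives the optimal rate $n^{-s/(s+1)}$ for every $s>1$. The order of the derivatives in a penalty therefore does not determine the order of the smoother. Theorem 1 is an existence result, and we do not propose its weight for computation. Section 2 proves Theorem 1, Section 3 proves Theorem 2, and Section 4 treats arbitrary series estimators and gives an example.

Two other lines of work lie behind the proof. First, a penalty whose eigenvalues grow very rapidly can be rate optimal on many Sobolev classes, as Lin and Brown (2004) showed for the periodic Gaussian kernel. That penalty involves derivatives of every order. Our task is to obtain such behavior from $m$th derivatives and a scalar coefficient.

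Second, composites of high contrast can have effective energies very different from those of their constituents. Milton and Cherkaev (1995) constructed materials with prescribed soft modes and combined them by layering. Camar-Eddine and Seppecher (2003) determined all limits of three-dimensional elastic energies, and Guevara Vasquez, Milton and Onofrei (2011) synthesized planar spring networks with prescribed response. For plates, Briane and Casado-Díaz (2012) showed that an $L^1$ bound on the stiffness keeps the limit local. We borrow the ideas of layering and of mechanisms from this literature. Its results approximate one response by a sequence of media. Here one medium must serve for infinitely many values of $\lambda$, and its fine structure must not destabilize the fit between design points.

## 2. Proof of Theorem 1.

We first stiffen the penalty so that only a prescribed finite-dimensional space remains soft. Repeating this step gives one weight for a whole sequence of spaces. We then choose spaces which approximate smooth functions and are stable under sampling. The technical lemmas are collected at the end of the section.

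Recall that $H^m=H^m(\Omega)$ embeds compactly in $C(\bar\Omega)$, say with $\|g\|_\infty\le C_0\|g\|_{H^m}$, and that $J_1^{1/2}$ is an equivalent norm on $H^m/\mathcal P$. Regular designs satisfy, for large $n$ and $s>d/2$,
$$\|g\|\le C(\|g\|_n+h_n^m\|g\|_{H^m}),\qquad \|g\|_n\le C(\|g\|+h_n^s\|g\|_{H^s}).\tag{1}$$
For the first inequality, Arcangéli, López de Silanes and Torrens (2007) give
$$\|g\|^2\le C\Big(h^d\sum_{x\in X}g(x)^2+h^{2m}J_1(g)\Big)$$
whenever $h$ is small and the finite set $X\subset\Omega$ comes within $h$ of every point of $\Omega$. Take a maximal disjoint family of balls of radius $h_n$ centered in $\Omega$, and form $X$ by choosing in each ball a design point where $|g|$ is least. For the second inequality, extend $g$ to $\mathbb R^d$ and sum the scaled Sobolev inequality over balls of radius $h_n$.

Let $f_1,\dots,f_{n'}$, $n'\le n$, be the Demmler–Reinsch basis of the space of minimum penalty interpolants. It is orthonormal for $\|\cdot\|_n$ and orthogonal for $J_w$, with $\chi_j=J_w(f_j)$ nondecreasing. The eigenvalues of $S_\lambda$ are $\kappa_j=(1+\lambda\chi_j)^{-1}$ for $j\le n'$ and $\kappa_j=0$ otherwise, and
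$$\mathrm{MSE}(g_\lambda)=\|\mu-\bar g_\lambda\|_n^2+\frac{\sigma^2}n\sum_{j\le n'}\kappa_j^2,\qquad
\mathrm{IMSE}(g_\lambda)=\|\mu-\bar g_\lambda\|^2+\frac{\sigma^2}n\sum_{j\le n'}\kappa_j^2\|f_j\|^2.\tag{2}$$

We measure an addition $u\ge0$ to the weight by $\int\Theta(u)$, where
$$\Theta(0)=0,\qquad\Theta(t)=1+t/\log(e+t)\quad(t>0).$$
This function is increasing and subadditive, and $\Theta(t)=o(t)$ as $t\to\infty$. Throughout the section $d\ge2$, so that $m\ge2$ and $N\ge3$. Also, $F$ denotes a countable compact subset of $\Omega$.

**PROPOSITION 1.** *Let $\phi_1,\dots,\phi_k\in H^m$ be linearly independent modulo $\mathcal P$, and let $\delta>0$. There are a bounded function $u\ge0$ with $\int\Theta(u)<\delta$ and functions $\psi_j\in H^m$ such that*
$$\|\psi_j-\phi_j\|_{H^m}<\delta,\qquad \psi_j=\phi_j\ \text{on }F,\qquad J_u(\psi_j)<\delta.$$
*Moreover, every $g$ with $J_{1+u}(g)\le1$ lies within uniform distance $\delta$ of*
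$$\mathcal B=\{v\in\mathcal P+\operatorname{span}(\phi_1,\dots,\phi_k):J_1(v)\le1\}.$$

The proof follows Lemma 3. The point is that $\psi_j$ is close to $\phi_j$ in the norm of $H^m$. This allows us to repeat the step without spoiling earlier ones.

**PROPOSITION 2.** *Let $\phi_j\in H^m$ and $\delta_j>0$ for $j\ge1$. There are a weight $w$ satisfying Theorem* 1(a), *functions $\psi_j\in H^m$ and numbers $\lambda_k\downarrow0$ such that, with $E_k=\mathcal P+\operatorname{span}(\psi_1,\dots,\psi_k)$:*

(i) *$\|\psi_j-\phi_j\|_{H^m}\le\delta_j$ and $\psi_j=\phi_j$ on $F$;*

(ii) *$\lambda_kJ_w(\psi_j)\le\delta_k^2$ for $j\le k$;*

(iii) *$\min_{v\in E_k}\|g-v\|_\infty^2\le\delta_k^2\lambda_kJ_w(g)$ for all $g\in H^m$.*

PROOF. Start with $w_0=1$, $\lambda_0=1$ and $\gamma_0=\eta/2$. Before stage $k$ we have a bounded weight $w_{k-1}$, numbers $M_j$ and functions $\psi_j^{k-1}$, $j<k$. These functions are independent modulo $\mathcal P$ and satisfy $J_{w_{k-1}}(\psi_j^{k-1})<M_j$.

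Choose $\psi_k^{k-1}$ within $\delta_k/2$ of $\phi_k$ in $H^m$, equal to $\phi_k$ on $F$, and preserving independence. Set $M_k=J_{w_{k-1}}(\psi_k^{k-1})+1$. Choose $0<\lambda_k\le\lambda_{k-1}/2$ with $\lambda_kM_j\le\delta_k^2$ for $j\le k$. There is a constant $A_k$ such that $J_1(\sum_{j\le k} a_j\psi_j^{k-1})\le1$ implies $\sum|a_j|\le A_k$. Choose $\gamma_k>0$ with
$$\gamma_k\le\min(\gamma_{k-1}/2,\ \delta_k/4),\qquad(1+2C_0A_k)\gamma_k\le\delta_k\lambda_k^{1/2}.$$

Apply Proposition 1 to $\psi_1^{k-1},\dots,\psi_k^{k-1}$ with some $\delta\le\gamma_k$, obtaining $u_k$ and $\psi_j^k$. Put $w_k=w_{k-1}+u_k$. The form $J_{w_{k-1}}$ is continuous on $H^m$. So for small enough $\delta$ independence is preserved and
$$J_{w_k}(\psi_j^k)=J_{w_{k-1}}(\psi_j^k)+J_{u_k}(\psi_j^k)<M_j,\qquad j\le k.$$
This completes the stage.

Let $w=1+\sum u_k$. Subadditivity gives $\int\Theta(w-1)<\eta$, which implies that $w$ is finite almost everywhere and satisfies (a). The functions $\psi_j^k$ converge in $H^m$ to limits $\psi_j$, and $\|\psi_j-\psi_j^{k-1}\|_{H^m}\le2\gamma_k$ for $j\le k$. This gives (i).

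For each $l$ we have $J_{w_l}(\psi_j)=\lim_kJ_{w_l}(\psi_j^k)\le M_j$. Monotone convergence gives (ii).

If $J_w(g)\le1$, then $J_{1+u_k}(g)\le1$. Hence $g$ is within $\gamma_k$ of some $p+\sum a_j\psi_j^{k-1}$ with $p\in\mathcal P$ and $\sum|a_j|\le A_k$. It is therefore within $(1+2C_0A_k)\gamma_k$ of $E_k$. Now (iii) follows by homogeneity. $\square$

We record the statistical consequences. Suppose that $j>N+k$. The span of $f_1,\dots,f_j$ contains a function $g$ with $\|g\|_n=1$ which is orthogonal to $E_k$ on the design. By (iii), $1\le\delta_k^2\lambda_k\chi_j$. Thus
$$\operatorname{tr}S_\lambda\le N+k+n\delta_k^2,\qquad\lambda\ge\lambda_k.\tag{3}$$
Since $\bar g_\lambda$ minimizes $\|\mu-g\|_n^2+\lambda J_w(g)$, it follows that for every design and every $g$,
$$\mathrm{MSE}(g_{\lambda_k})\le\|\mu-g\|_n^2+\lambda_kJ_w(g)+\sigma^2\Big(\frac{N+k}n+\delta_k^2\Big).\tag{4}$$

We now choose the $\phi_j$. Let $V_i$ be the space of polynomials of degree at most $2^i$ in each variable. Write $L^2(\Omega)$-orthonormal bases of $V_1,V_2,\dots$ one after another as a sequence $v_1,v_2,\dots$. The $i$th block ends at an index $k_i$ with $2^{id}\le k_i\le C2^{id}$.

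Taking $\phi_j=v_j$ would suffice for the MSE. However, $E_k$ would then contain combinations of the uncontrolled errors $\psi_j-\phi_j$, and these might be nearly invisible on the design. We prevent this by adding to each $v_j$ a small marker which can be detected at every later scale.

Take disjoint balls of radii $c_02^{-i}$ in $\Omega$, converging to a point $z_\infty\in\Omega$. Put $t_i=c_14^{-i}i^{-2}$. If $c_1$ is small, the $i$th ball contains $k_i$ disjoint balls $B_{ij}$, $j\le k_i$, of radius $(m+2)t_i$. Call their centers $z_{ij}$. Let $\beta$ be smooth and compactly supported in the open unit ball, with $\beta(0)=1$. Let $e_1,\dots,e_d$ be the coordinate vectors. Define
$$\zeta_j(x)=\sum_{i:\,k_i\ge j}i^{-1}t_i^{\,m-d/2}\beta\Big(\frac{x-z_{ij}}{t_i}\Big),$$
$$F=\{z_\infty\}\cup\{z_{ij}+lt_ie_1:\ i\ge1,\ j\le k_i,\ l=0,\dots,m+1\}.$$
The $\zeta_j$ are bounded in $H^m$ and are carried by disjoint families of balls. The weight of Theorem 1 is the one given by Proposition 2 for
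$$\phi_j=v_j+2^{-j}\zeta_j,\qquad\delta_j=4^{-j}.$$
By (i), $\psi_j=v_j+2^{-j}\tilde\zeta_j$, where $\tilde\zeta_j=\zeta_j$ on $F$ and $\|\tilde\zeta_j-\zeta_j\|_{H^m}\le2^{-j}$. Consequently, with $|b|$ the Euclidean norm,
$$\Big\|\sum b_j\tilde\zeta_j\Big\|_{H^m}\le C|b|.\tag{5}$$

**PROPOSITION 3.** *For all large $i$ and all $g\in E_{k_i}$,*
$$\|g\|_{H^m}\le C(4^ii^6)^m\|g\|.$$

PROOF. Write $g=v+\zeta$ with $v\in V_i$ and $\zeta=\sum_{j\le k_i}b_j\tilde\zeta_j$. On a Lipschitz domain, polynomials $q$ of degree $r$ satisfy Markov's inequality $\|\nabla q\|\le Cr^2\|q\|$ [Goetgheluck (1987)]. Hence
$$\|v\|_{H^{m+1}}\le C4^i\|v\|_{H^m}.\tag{6}$$
Let $T_\rho$ be Stein's extension operator followed by mollification at scale $\rho\le1$. From $v=T_\rho g-T_\rho\zeta+(v-T_\rho v)$ we get
$$\|v\|_{H^m}\le C\big(\rho^{-m}\|g\|+\|\zeta\|_{H^m}+\rho\|v\|_{H^{m+1}}\big).$$
Take $\rho$ to be a small multiple of $4^{-i}$. By (5) and (6),
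$$\|v\|_{H^m}+\|g\|_{H^m}\le C(4^{im}\|g\|+|b|).\tag{7}$$

Let $\Delta_j$ be the forward difference of order $m+1$ at $z_{ij}$ with step $t_ie_1$. It uses only values on $F$, so
$$|\Delta_j\zeta|=i^{-1}t_i^{\,m-d/2}|b_j|.$$
It annihilates polynomials of degree at most $m$. The Bramble–Hilbert lemma on the balls $B_{ij}$ therefore gives
$$\Big(\sum_j|\Delta_jv|^2\Big)^{1/2}\le Ct_i^{\,m+1-d/2}\|v\|_{H^{m+1}}.$$
The Sobolev inequality on balls of radius $r_i=t_ii^{-4}$ about the evaluation points gives
$$\Big(\sum_j|\Delta_jg|^2\Big)^{1/2}\le Cr_i^{\,m-d/2}\big(r_i^{-m}\|g\|+\|g\|_{H^m}\big).$$
Since $m-d/2\ge1/2$, the last three displays and (6) imply
$$|b|\le Ci^{-1}\big(\|v\|_{H^m}+\|g\|_{H^m}+r_i^{-m}\|g\|\big).$$
Substituting (7), we find $|b|\le Cr_i^{-m}\|g\|$ for large $i$. A second use of (7) finishes the proof. $\square$

We can now prove (b) and (c); only large $n$ matter. Let $i_n$ be the largest $i$ with $4^ii^8\le n^{1/d}$, and put
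$$k^*=k_{i_n},\qquad\lambda_n^*=\lambda_{k^*}.$$
Then $n^{1/3}\le k^*=o(n^{1/2})$. So $\delta_{k^*}$ decreases faster than any power of $n$, and (3) gives $\operatorname{tr}S_\lambda\le n^{1/2}$ for $\lambda\ge\lambda_n^*$.

Also $h_n4^{i_n}i_n^6\to0$. Proposition 3 and (1) therefore give $\|g\|\le C\|g\|_n$ on $E_{k^*}$. By (iii), every $g\in H^m$ satisfies
$$\|g\|\le C\|g\|_n+C\delta_{k^*}\big(\lambda_n^*J_w(g)\big)^{1/2}.\tag{8}$$

Let $\|\mu\|_{H^s}\le B$, and choose $i$ with $2^i\le n^{1/(2s+d)}<2^{i+1}$. Because $s>d/2$, we have $i\le i_n$ for large $n$, and so $\lambda_{k_i}\ge\lambda_n^*$. There is a $v\in V_i$ with
$$\|\mu-v\|\le C2^{-is},\qquad\|\mu-v\|_{H^s}\le C.$$
Indeed, scale $\bar\Omega$ into $(-1,1)^d$ and extend $\mu$ with compact support in that cube. Then replace each coordinate by the cosine of an angle and truncate the Fourier series. By (1), we also have $\|\mu-v\|_n\le C2^{-is}$.

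Expand $v=\sum a_jv_j$ in the $i$th block, so that $|a|\le C$, and put $\tilde v=\sum a_j\psi_j$. By (5) and (ii),
$$\|v-\tilde v\|_\infty+\big(\lambda_{k_i}J_w(\tilde v)\big)^{1/2}\le C2^{-k_{i-1}}\le C2^{-is}.$$
Thus (4), with $g=\tilde v$, yields
$$\mathrm{MSE}(g_{\lambda_{k_i}})\le C(2^{-2is}+2^{id}/n)\le Cn^{-2s/(2s+d)}.\tag{9}$$

For any $\lambda\ge\lambda_n^*$, random or not, comparison with the zero function gives $\lambda_n^*J_w(g_\lambda)\le\|y\|_n^2$. Applying (8) to $g_\lambda-\tilde v$, we obtain
$$\|g_\lambda-\mu\|\le C\big(\|g_\lambda-\mu\|_n+2^{-is}+\delta_{k^*}(1+\|y\|_n)\big).\tag{10}$$
Part (b) follows from (9) and (10) with $\lambda=\lambda_{k_i}$. By Lemma 4 below, the GCV choice also has MSE of the order (9). Then (10) gives (c), and the theorem is proved.

REMARK 1. Saturation as a function of $\lambda$ does not disappear. The bias argument in Section 3 applies to every weight. What changes is the cost of reducing $\lambda$: by (3), the effective dimension stays near $k$ down to the very small value $\lambda_k$.

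REMARK 2. By Theorem 2, our weight is integrable over no ball. Hence every $C^m$ function outside $\mathcal P$ has infinite penalty. The estimator attains the optimal rates for smooth functions although they do not belong to the space over which it is defined.

It remains to prove Proposition 1 and the bound for GCV. By a *form* we mean a lower semicontinuous quadratic functional from $H^m$ to $[0,\infty]$. Forms $\Phi_l$ converge to $\Phi$ in the sense of Mosco if both of the following hold:

- Weak convergence $g_l\rightharpoonup g$ implies $\Phi(g)\le\liminf\Phi_l(g_l)$.
- Every $g$ is the norm limit of a *recovery sequence* $g_l$ with $\Phi_l(g_l)\to\Phi(g)$.

This is equivalent to strong convergence of the resolvents [Mosco (1994), Theorem 2.4.1]. As $H^m$ is separable, the convergence is metrizable, and we may take diagonal sequences. Increasing convergence implies Mosco convergence, as does norm convergence of bounded forms. Adding a fixed bounded form preserves it.

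Call $\Phi$ *attainable on* an open set $O$ if it is the Mosco limit of forms $J_{u_l}$, where the $u_l\ge0$ are bounded, vanish off $O$, and satisfy $\int\Theta(u_l)\to0$. Positive multiples and Mosco limits of attainable forms are attainable. The sum of two bounded attainable forms is attainable on the union of their sets: in $J_{u_l}+J_{u'_{l'}}$, let first $l$ and then $l'$ tend to infinity.

Let $\mathcal G$ be the set of nonnegative quadratic forms $A$ on symmetric $m$-tensors such that $\int_OA(D^mg)$ is attainable on $O$ for every open $O\subset\Omega$ whose boundary has measure zero. By the preceding facts, $\mathcal G$ is a closed convex cone. For a unit vector $\xi$ put
$$A_\xi(T)=\min_{t\in\mathbb R}A(T+t\xi^{\otimes m}).$$

**LEMMA 1.** *If $A(T)=|T|^2$, or if $A\in\mathcal G$, then $A_\xi\in\mathcal G$.*

PROOF. Let $\rho_l(x)=l$ if $x\cdot\xi\in(i/l,\ i/l+l^{-2})$ for some integer $i$, and let $\rho_l(x)=0$ otherwise. We claim that
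$$\int_O\rho_lA(D^mg)\longrightarrow\int_OA_\xi(D^mg)\quad\text{in the sense of Mosco.}$$
This suffices in both cases. In the first, $\int_O\Theta(\rho_l)\le C\Theta(l)/l\to0$. In the second, each form on the left is attainable on $O$.

For the lower bound, write $A\ge A_\xi=\sum L_r^2$, where the $L_r$ are linear and vanish at $\xi^{\otimes m}$. Use orthonormal coordinates with first axis $\xi$. Then $L_r(D^mg)$ is a combination of terms $\partial_qh$, where $q\ne1$ and $h$ is a derivative of $g$ of order $m-1$. We have $\rho_l-1=\partial_1R_l$, where $R_l$ depends only on the first coordinate and $|R_l|\le1/l$. For $\varphi\in C_c^\infty(O)$, two integrations by parts give
$$\Big|\int(\rho_l-1)\varphi\,\partial_qh\Big|=\Big|\int R_l\,\partial_1(h\,\partial_q\varphi)\Big|\le C_\varphi\, l^{-1}\|g\|_{H^m}.$$
If $g_l\rightharpoonup g$, the inequality $L_r^2\ge2\varphi L_r-\varphi^2$ now gives
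$$\liminf\int_O\rho_lL_r(D^mg_l)^2\ge2\int\varphi L_r(D^mg)-\int\varphi^2.$$
Take the supremum over $\varphi$ and sum over $r$.

For recovery sequences, density allows us to assume $g\in C^\infty(\bar\Omega)$. Choose $a(x)$, linear in $D^mg(x)$, with $A(D^mg+a\xi^{\otimes m})=A_\xi(D^mg)$. Let $\omega\in C_c^\infty(-1,2)$ equal one on $[0,1]$, and set
$$g_l=g+a\,q_l(x\cdot\xi),\qquad q_l(t)=\sum_i\frac{(t-i/l)^m}{m!}\,\omega\big(l^2(t-i/l)\big).$$
The derivatives of $q_l$ of order below $m$ tend uniformly to zero. Its $m$th derivative is uniformly bounded, equals one on the layers, and vanishes outside a set of density $3/l$. So $g_l\to g$ in $H^m$, and $D^mg_l=D^mg+a\xi^{\otimes m}+o(1)$ uniformly on the layers. The energies converge because $\rho_l\,dx\to dx$ vaguely and $\partial O$ is null. $\square$

**LEMMA 2.** *The cone $\mathcal G$ contains $|\cdot|^2$. It also contains forms $A^T$, depending continuously on a symmetric $m$-tensor $T$, whose null space is $\mathbb RT$ whenever $T\ne0$.*

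PROOF. Let $a_1,\dots,a_m$ be nonzero, pairwise nonparallel vectors, and consider the hyperplane $L=\{T':T'(a_1,\dots,a_m)=0\}$. It is spanned by the tensors $\xi^{\otimes m}$ that it contains. Indeed, a linear functional vanishing on those tensors is a homogeneous polynomial of degree $m$ in $\xi$ vanishing on the $m$ hyperplanes $a_i^\perp$. It is therefore a multiple of $\prod(a_i\cdot\xi)$.

Repeated use of Lemma 1 shows that $\operatorname{dist}(\cdot,L)^2\in\mathcal G$. Thus $T'\mapsto T'(a_1,\dots,a_m)^2$ belongs to $\mathcal G$. Since $d\ge2$ and $\mathcal G$ is closed, this holds for all vectors $a_i$. Summing over coordinate vectors gives $|\cdot|^2\in\mathcal G$.

With $b_r(v)=T(v,\dots,v,e_r)$, define
$$A^T(T')=\int_{|v|=1}\sum_{r<q}T'\big(v,\dots,v,\ b_r(v)e_q-b_q(v)e_r\big)^2\,dv.$$
This form belongs to $\mathcal G$, is continuous in $T$, and vanishes at $T'=T$. Suppose that it vanishes at $T'$. Then the polynomials $p(v)=T(v,\dots,v)$ and $\tilde p(v)=T'(v,\dots,v)$ satisfy $\nabla p\wedge\nabla\tilde p=0$. Euler's identity gives $p\nabla\tilde p=\tilde p\nabla p$. If $T\ne0$, then $\tilde p/p$ is constant on a ball, and so $T'\in\mathbb RT$. $\square$

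The next lemma builds a thin mechanism of rigid panels and hinges. It carries the coefficients of $k$ prescribed functions from one part of $\Omega$ to another.

**LEMMA 3.** *Let $\Gamma$ be a connected finite union of closed segments in an open set $U\subset\Omega$. Let $\phi_1,\dots,\phi_k\in H^m$ and $\delta>0$. There exist:*

- *a bounded form $\Psi$, attainable on an open set with compact closure in $U$;*
- *a finite set $X\subset U$ coming within $\delta$ of every point of $\Gamma$;*
- *functions $\tilde\phi_j$, equal to $\phi_j$ off $U$, with $\|\tilde\phi_j-\phi_j\|_{H^m}<\delta$ and $\Psi(\tilde\phi_j)=0$.*

*They can be chosen so that every $g$ with $\Psi(g)=0$ agrees on $X$ with a member of $\mathcal P+\operatorname{span}(\tilde\phi_1,\dots,\tilde\phi_k)$.*

PROOF. After an arbitrarily small change inside $U$, we may assume that the $\phi_j$ are smooth near $\Gamma$. Let $\ell>0$ be small.

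*The lattice.* For each $z^0\in\mathbb Z^d$ such that $\ell(z^0+[0,1]^d)$ meets $\Gamma$, call $z^0+\{0,\dots,k+1\}^d$ a *cell*. Let $Z$ be the union of the cells, and let $X=\ell Z$. An *edge* is a pair $e=(z,z+e_i)$ contained in some cell. Give it the color $j\in\{1,\dots,k\}$ for which $z_i\equiv j\pmod k$.

The *panel* at $z\in Z$ is $Q_z=\ell(z+(-\frac13,\frac13)^d)$. The *hinge* $H_e$ is the open box between the two panels of $e$. It is obtained from $Q_z$ by replacing the $i$th interval by $(\frac13,\frac23)$.

Fix a smooth function $\tau$ which is zero on $(-\infty,\frac13]$, is one on $[\frac23,\infty)$, and has $\tau'>0$ in between. Put $\tau_e(x)=\tau(x\cdot e_i/\ell-z_i)$. The functions
$$\omega_z(x)=\prod_{i=1}^d\big[\tau(x\cdot e_i/\ell-z_i+1)-\tau(x\cdot e_i/\ell-z_i)\big],\qquad z\in\mathbb Z^d,$$
form a partition of unity, and $\omega_z=1$ on $Q_z$. On $H_e$ the only nonzero members are $1-\tau_e$ and $\tau_e$.

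*The functions.* Cutting $\mathbb Z^d$ between levels $a$ and $a+1$, in every direction and for every $a\equiv j\pmod k$, divides it into cubes of $k^d$ points. Call these $j$-blocks. To each $j$-block meeting $Z$ assign the Taylor polynomial of $\phi_j$ of degree $m-1$ at $\ell z$, for one point $z$ of the block. Write $p_j(z)$ for the polynomial of the block containing $z$.

Across an edge $e=(z,z')$ of color $j$, only $p_j$ changes. Put $q_e=p_j(z')-p_j(z)$. By an arbitrarily small perturbation of the assigned polynomials we arrange the following.

1. The constant $\partial_l^{m-1}q_e$ is nonzero for every $e$ and $l$.
2. If $e$ and $e'$ have different colors, then $q_e$ and $q_{e'}$ are linearly independent.
3. The polynomials of any four distinct $j$-blocks are affinely independent.

This is possible because $N\ge3$, so that each of these finitely many conditions fails only on a proper algebraic set. Define
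$$\tilde\phi_j=\phi_j+\sum_{z\in Z}\omega_z\,(p_j(z)-\phi_j).$$
By Taylor's theorem, the derivatives of $\tilde\phi_j-\phi_j$ of order $r\le m$ are $O(\ell^{m-r})$. They are supported within distance $O(\ell)$ of the null set $\Gamma$. Hence $\tilde\phi_j\to\phi_j$ in $H^m$ as $\ell\to0$.

*The form.* Put $T_e=D^m(\tau_eq_e)$ and
$$\Psi(g)=\sum_{z\in Z}\int_{Q_z}|D^mg|^2+\sum_e\int_{H_e}A^{T_e(x)}(D^mg(x))\,dx.$$
Approximate $A^{T_e(x)}$ uniformly by forms constant on small boxes. Lemma 2 then shows that $\Psi$ is attainable on the union of the panels and hinges.

On $Q_z$ we have $\tilde\phi_j=p_j(z)$. On $H_e$ the tensor $D^m\tilde\phi_j$ equals $T_e$ if $e$ has color $j$, and it is zero otherwise. Thus $\Psi(\tilde\phi_j)=0$.

*Each hinge has one degree of freedom.* Let $\Psi(g)=0$. Then $g$ equals some $g_z\in\mathcal P$ on each panel $Q_z$. Consider $e=(z,z+e_i)$, put $f=\tau_eq_e$, and fix $l\ne i$. By condition 1, $\partial_l^{m-1}f=c\tau_e$ with $c\ne0$. In particular, $T_e$ does not vanish in $H_e$. So $D^mg=aD^mf$ there, for some $a\in L^2_{\rm loc}(H_e)$.

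Equality of mixed derivatives gives, in the sense of distributions,
$$\partial_ra\ \partial_q\partial^\alpha f=\partial_qa\ \partial_r\partial^\alpha f,\qquad|\alpha|=m-1.$$
Taking $\partial^\alpha=\partial_l^{m-1}$ and $q=i$ shows that $\partial_ra=0$ for $r\ne i$. Taking $\partial^\alpha=\partial_i\partial_l^{m-2}$, $r=i$ and $q=l$ then shows that $\partial_ia=0$. So $a$ is a constant $a_e$.

The function $g-a_ef$ therefore belongs to $\mathcal P$ on the box formed by the hinge and its two panels. It follows that
$$g_{z+e_i}-g_z=a_eq_e.\tag{11}$$

*Hinges of one color move together.* Consider a unit lattice square in a cell. Number its edges so that $1,2$ and $4,3$ are the two increasing paths across it, with $1$ parallel to $3$. By (11),
$$a_1q_1+a_2q_2-a_3q_3-a_4q_4=0.$$
If its two directions have different colors, then $q_1=q_3$ and $q_2=q_4$. Condition 2 gives $a_1=a_3$ and $a_2=a_4$. If they have the same color $j$, the vertices lie in four distinct $j$-blocks. By condition 3, the only linear relations among the jumps are multiples of $q_1+q_2-q_3-q_4=0$. So all four coefficients agree.

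It follows that, within a cell, all edges between two given adjacent levels in one direction share a coefficient. Two such families of the same color and different directions meet in a square, and so they too share a coefficient. Every color occurs in every direction, and $d\ge2$. Hence within a cell $a_e$ depends only on the color of $e$.

Since $\Gamma$ is connected, any two cells are joined by a chain in which successive base points differ by at most one in each coordinate. Successive cells share edges of every color. So there are numbers $c_1,\dots,c_k$ with $a_e=c_j$ for all edges of color $j$. By (11), the polynomial $g_z-\sum c_jp_j(z)$ does not depend on $z$. Thus $g-\sum c_j\tilde\phi_j$ agrees with one member of $\mathcal P$ on all panels, and in particular on $X$. $\square$

PROOF OF PROPOSITION 1. Since $d\ge2$, the open set $U=\Omega\setminus F$ is connected and dense in $\Omega$. Choose connected finite unions of segments $\Gamma_\nu\subset U$ coming within $1/\nu$ of every point of $\Omega$. Apply Lemma 3 with tolerance $1/\nu$, obtaining $\Psi_\nu$, $X_\nu$ and $\tilde\phi_{j,\nu}$.

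We claim that, for large $\nu$, every $g$ with $\Psi_\nu(g)=0$ and $J_1(g)\le1$ lies within $\delta/2$ of $\mathcal B$. Otherwise take counterexamples $g_\nu$. After subtracting polynomials and passing to a subsequence, they converge weakly and uniformly to some $g$ with $J_1(g)\le1$. On $X_\nu$ we have $g_\nu=p_\nu+\sum c_{j,\nu}\tilde\phi_{j,\nu}$ with $p_\nu\in\mathcal P$. The sets $X_\nu$ become dense, $\tilde\phi_{j,\nu}\to\phi_j$ uniformly, and the $\phi_j$ are independent modulo $\mathcal P$. So $p_\nu$ and $c_{j,\nu}$ are bounded. Passing to the limit gives $g\in\mathcal B$, a contradiction.

Fix such a $\nu>2/\delta$. The form equal to zero on $\{\Psi_\nu=0\}$ and infinite elsewhere is the increasing limit of multiples of $\Psi_\nu$. It is therefore attainable on a set $O$ with compact closure in $U$, say by functions $u_l$.

For large $l$, every $g$ with $J_{1+u_l}(g)\le1$ lies within $\delta$ of $\mathcal B$. Indeed, a sequence of counterexamples would have, modulo $\mathcal P$, a weak and uniform limit point with $\Psi_\nu=0$ and $J_1\le1$. This contradicts the claim.

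Finally, take recovery sequences $g_{j,l}\to\tilde\phi_{j,\nu}$ with $J_{u_l}(g_{j,l})\to0$. Let $\omega\in C_c^\infty(U)$ equal one on $O$. For large $l$, the functions $u=u_l$ and
$$\psi_j=\tilde\phi_{j,\nu}+\omega\,(g_{j,l}-\tilde\phi_{j,\nu})$$
have all the required properties. $\square$

The last lemma is a version of Kneip's (1994) inequality for ordered smoothers. We include a proof adapted to GCV.

**LEMMA 4.** *Let the errors be independent and normal, and suppose that $\operatorname{tr}S_\lambda\le n^{1/2}$ on $\Lambda=[\lambda^*,\infty]$. If $\hat\lambda$ minimizes* GCV *on $\Lambda$ and $n$ exceeds an absolute constant, then*
$$\mathrm{MSE}(g_{\hat\lambda})\le C\inf_{\lambda\in\Lambda}\mathrm{MSE}(g_\lambda)$$
*with an absolute constant $C$.*

PROOF. Scale so that $\sigma=1$. In a common orthonormal eigenbasis of the $S_\lambda$, the data are $\theta_j+\xi_j$, with independent standard normal $\xi_j$. Put
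$$r=n\,\mathrm{MSE}(g_\lambda),\qquad L=n\|g_\lambda-\mu\|_n^2,\qquad Q=n\|y-g_\lambda\|_n^2,\qquad T=\operatorname{tr}S_\lambda.$$
Then $r=\sum(1-\kappa_j)^2\theta_j^2+\sum\kappa_j^2\ge1$, and
$$L-r=\sum\kappa_j^2(\xi_j^2-1)-2\sum\kappa_j(1-\kappa_j)\theta_j\xi_j,$$
$$Q+2T-|\xi|^2-r=\sum(\kappa_j^2-2\kappa_j)(\xi_j^2-1)+2\sum(1-\kappa_j)^2\theta_j\xi_j .$$

Let $Z$ be any of the four sums. Index it by $t=\sum\kappa_j^2$ if it is quadratic in $\xi$, and by $t=\sum(1-\kappa_j)^2\theta_j^2$ if it is linear. All $\kappa_j$ move in the same direction with $\lambda$, and $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$. Hence $Z$ is continuous in $t$, and
$$EZ(t)^4\le Ct^2,\qquad E\big(Z(t)-Z(t')\big)^4\le C(t-t')^2.$$
Kolmogorov's continuity estimate gives $E\sup_{t\le a}Z(t)^4\le Ca^2$. Summing over dyadic $a$ shows that $\sup_t|Z(t)|/(1+t)^{3/4}$ has bounded fourth moment. Since $t\le r$, Young's inequality gives, simultaneously for all $\lambda\in\Lambda$,
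$$|L-r|+\big|Q+2T-|\xi|^2-r\big|\le r/4+Y,\qquad EY\le C.$$

In particular, $|Q-n|\le\big||\xi|^2-n\big|+2n^{1/2}+2r+Y$. Because $T\le n^{1/2}$,
$$|n\,\mathrm{GCV}-Q-2T|\le C\big(1+n^{-1/2}|Q-n|\big).$$
So for large $n$ we have $\big|n\,\mathrm{GCV}-|\xi|^2-r\big|\le r/2+Y'$ on $\Lambda$, with $EY'\le C$. It follows that $r(\hat\lambda)\le3\inf r+4Y'$, and hence $EL(\hat\lambda)\le C\inf r$. $\square$

## 3. Proof of Theorem 2.

Formulas (1) and (2) hold also for $d=1$. Put $\ell=n^{-1/(4m+d)}$ and $\lambda^\circ=\ell^{2m}$. Then
$$(\lambda^\circ)^2=\ell^{-d}/n=n^{-4m/(4m+d)},\qquad h_n/\ell\to0,\qquad h_n^m/\lambda^\circ\to0 .$$
The last limit uses $m/d>1/2$. We bound the bias from below for $\lambda\ge\lambda^\circ$, and the variance for $\lambda\le\lambda^\circ$.

Let $b(\lambda)=\|\mu-\bar g_\lambda\|_n$, which is nondecreasing in $\lambda$. The normal equations give
$$\lambda J_w(\bar g_\lambda)=\langle\mu-\bar g_\lambda,\bar g_\lambda\rangle_n\le b(\lambda)\|\mu\|_\infty.\tag{12}$$
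Suppose that $b(\lambda^\circ)/\lambda^\circ\to0$ along a subsequence. Then $J_w(\bar g_{\lambda^\circ})\to0$. Take a closed ball $K\subset\Omega$ on which $\mu$ does not agree with a member of $\mathcal P$. On $K$, the function $\bar g_{\lambda^\circ}$ is uniformly within $o(1)$ of some $p_n\in\mathcal P$. Hence
$$n^{-1}\sum_{x_i\in K}(\mu(x_i)-p_n(x_i))^2\to0.$$
This is impossible: by regularity, the empirical norm on $K$ eventually dominates a fixed multiple of the $L^2(K)$ norm on the finite-dimensional space $\mathcal P+\mathbb R\mu$. So $b(\lambda)\ge c\lambda^\circ$ for all $\lambda\ge\lambda^\circ$ and large $n$.

If $\inf w>0$, then (1) and (12) give, for these $\lambda$,
$$b(\lambda)\le C\|\mu-\bar g_\lambda\|+Ch_n^m\big(1+(b(\lambda)/\lambda^\circ)^{1/2}\big)\le C\|\mu-\bar g_\lambda\|+o(1)\,b(\lambda).$$
Thus also $\|\mu-\bar g_\lambda\|\ge c\lambda^\circ$.

For the variance, we exhibit at least $c\ell^{-d}$ functions $u$, carried by disjoint cubes, with
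$$\|u\|_n^2\ge c\ell^d,\qquad J_w(u)\le C\ell^{d-2m}.\tag{13}$$
Suppose first that $w$ is integrable over a ball. Place $c\ell^{-d}$ disjoint cubes of side $\ell$ in it. On at least half of them the integral of $w$ is at most $C\ell^d$. Rescaled copies of a fixed nonzero $\beta\in C_c^\infty((0,1)^d)$ on those cubes satisfy (13).

Suppose instead that $d=1$. Choose $M$ such that $G=\{w\le M\}$ has positive measure, and fix a small $\gamma>0$. The averages of $1_G$ over a grid of mesh $\ell$ converge to $1_G$ in $L^1$. So $G$ fills a fraction at least $1-\gamma$ of each of at least $c\ell^{-1}$ grid intervals in $\Omega$.

Rescale such an interval to $(0,1)$, and let $G'\subset(0,1)$ be the corresponding image of $G$. Let $p$ be the projection of $\beta^{(m)}$ onto $\mathcal P$ in $L^2(G')$. Define $u$ as the $m$-fold integral from zero of $1_{G'}(\beta^{(m)}-p)$. The integrand is orthogonal to $\mathcal P$, so $u$ vanishes outside $(0,1)$. As $\gamma\to0$ we have $p\to0$ and $u\to\beta$ uniformly, whatever the set $G'$. Since $u^{(m)}$ vanishes where $w>M$, scaling back gives (13).

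By the minimax principle, at least $c\ell^{-d}$ of the $\chi_j$ are at most $C/\lambda^\circ$. For these indices, $\kappa_j\ge c$ whenever $\lambda\le\lambda^\circ$. If $\inf w>0$, then (1) also gives
$$1=\|f_j\|_n\le C\big(\|f_j\|+h_n^m\chi_j^{1/2}\big),$$
and so $\|f_j\|\ge c$. The relevant variance term in (2) is therefore at least $c\sigma^2\ell^{-d}/n$. This proves the theorem. $\square$

## 4. Series estimators and an example.

For error at the design points, neither regularity of the design nor a polynomial basis is needed. One weight can nearly match the risk of any given series estimator at every truncation level.

**PROPOSITION 4.** *Let $d\ge2$ and $m>d/2$. Let $v_1,v_2,\dots\in C(\bar\Omega)$ be linearly independent, and let $\gamma_k>0$ be arbitrary. There are a weight satisfying Theorem* 1(a) *and numbers $\lambda(k)$ such that, for every design, every $\mu$, every $k$ and every $v\in\operatorname{span}(v_1,\dots,v_k)$,*
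$$\mathrm{MSE}(g_{\lambda(k)})\le\big(\|\mu-v\|_n+\gamma_k\|v\|_\infty\big)^2+\sigma^2\Big(\frac{N+k+\log k}n+\gamma_k\Big).$$

PROOF. List the $v_j$ in order, and insert repetitions of earlier terms so that each occurs infinitely often. Do this sparsely enough that the first occurrence of $v_k$ has position $\pi(k)\le k+\log k$. Say that a position *serves* $k$ if it holds the last occurrence, at or before $\pi(k)$, of one of $v_1,\dots,v_k$. Each position serves only finitely many $k$, and $\pi(k)$ serves $k$.

Choose $A_k$ with $\sum_{j\le k}|a_j|\le A_k\|\sum_{j\le k}a_jv_j\|_\infty$. For each position $l$, choose $\delta_l>0$ such that
$$(2+C_0)A_k\delta_l\le\gamma_k,\qquad\delta_l^2\le\gamma_k$$
for all $k$ that it serves. Let $\phi_l\in H^m$ be uniformly within $\delta_l$ of the $l$th term of the list. Apply Proposition 2, and put $\lambda(k)=\lambda_{\pi(k)}$.

Given $v=\sum_{j\le k}a_jv_j$, form $\tilde v$ by replacing each $v_j$ with the $\psi_l$ at its position serving $k$. By (i) and (ii),
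$$\|v-\tilde v\|_\infty+\big(\lambda(k)J_w(\tilde v)\big)^{1/2}\le\gamma_k\|v\|_\infty.$$
The result follows from (4). $\square$

As an example, order the monomials by alternately taking an unused monomial of least degree and an unused power of a single coordinate of least degree. For large $k$, the first $k$ terms include all monomials of degree at most $ck^{1/d}$ and all powers of single coordinates of degree at most $ck$. Take $\gamma_k=2^{-k}$. By Jackson's theorem, the resulting weight gives, for arbitrary designs and every $s>0$,
$$\inf_\lambda\mathrm{MSE}(g_\lambda)=O\big(n^{-2s/(2s+d)}\big)$$
whenever $\mu$ is the restriction of a Hölder function of order $s$ on $\mathbb R^d$. If $\mu$ is a sum of univariate Hölder functions of order $s$, the same weight gives the one-dimensional rate $n^{-2s/(2s+1)}$.
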